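# Composition for Pufferfish Privacy without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Pufferfish privacy protects secrets in correlated data, but its guarantee can collapse when a mechanism is run twice. Bai, He, Gu, Kifer, and Maeng identified what linear composition demands: the output probabilities of a dataset must be bounded, up to a factor $e^\epsilon$, by a weighted geometric mean of those of alternative datasets, with the same weights for every mechanism and output. Their proof turns the asymptotics of repeated releases into linear programs and applies strong duality. We give a short, self-contained proof that obtains the weights by normalizing a vector of smallest coordinate sum. It needs only the extreme value theorem and the limit $k(z^{1/k}-1)\to\log z$. The same argument covers zero probabilities, infinitely many mechanisms, and arbitrary output spaces.

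## 1 Introduction

Differential privacy (DP) [4] lets a data curator account for many releases by adding their privacy parameters. Pufferfish privacy [8] is designed for situations in which correlations matter, and it limits what an attacker with a specified prior can infer about a secret. Its parameters do not add in general. Bai et al. [1] exhibit mechanisms that leak nothing in one run and can disclose the whole dataset in two.

Their main theorem [1, Theorem 4] gives a necessary condition for the parameters to add. Mechanisms that compose linearly must obey *necessary-for-composition* (NfC) constraints. These resemble DP inequalities, with a geometric mean over several datasets in place of a single neighbor. The difficulty is to find one weight vector that serves all mechanisms and outputs at once. In [1], the strong duality theorem of linear programming supplies that vector.

We obtain it directly. To each output we attach a vector of likelihood ratios. Composition keeps products of these vectors, and of their roots, away from zero. The closure of the set of such products therefore has a nonzero point of smallest coordinate sum. Scaled to sum to one, this point is the required weight vector.

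This paper contributes the following.

- We prove the NfC theorem without linear programs, separating hyperplanes, or a minimax theorem, and without using any result of [1] (Section 4.1).
- We show that its conclusion cannot be sharpened to DP-style inequalities with the same parameter. We also observe that all NfC constraints survive post-processing, which corrects a separate claim in [1] (Section 4.2).
- We apply the same proof to arbitrary families of mechanisms and record a converse (Section 5).

## 2 Background and Notation

Let $\mathcal U$ be a finite set of datasets and $\Theta$ a set of priors on $\mathcal U$. The random variable $\mathit{Data}$ is the dataset drawn from a prior. A secret is a statement that is true or false of each dataset, and $S$ is a set of ordered pairs of mutually exclusive secrets. A mechanism $\mathcal M$ is a possibly randomized algorithm that takes a dataset as input.

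A *convex combination vector* $\beta$ has nonnegative entries with sum 1. Products and powers of vectors are taken coordinatewise. We use the conventions $\log 0=-\infty$, $0\log 0=0$, and $0^0=1$, so coordinates of weight zero are ignored.

### 2.1 Pufferfish Privacy

**Definition 1 (Pufferfish Privacy [8]).** A mechanism $\mathcal M$ with finite range satisfies $\epsilon$-Pufferfish privacy if

$$\Pr[\mathcal M(\mathit{Data})=\omega\mid s_1,\theta]\le e^{\epsilon}\,\Pr[\mathcal M(\mathit{Data})=\omega\mid s_2,\theta]$$

for every output $\omega$, every $(s_1,s_2)\in S$, and every $\theta\in\Theta$ under which both secrets have positive probability.

**Definition 2 (Linear Composition).** A set of mechanisms *composes linearly with parameter $\epsilon$* if, for every $t\ge1$, the joint output of any $t$ of them satisfies $t\epsilon$-Pufferfish privacy. As in [1], a mechanism may be chosen more than once, and all runs use the same dataset and independent randomness.

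### 2.2 Supported Datasets

Fix $(s_1,s_2)\in S$ and a dataset $\mathcal D$ in which $s_1$ is true. Call $\mathcal D$ *supported* if some prior in $\Theta$ gives positive probability to $\mathcal D$ and to $s_2$. This is automatic when $s_2$ can be true and some prior has full support.

The statement in [1] leaves this condition implicit. Its proof uses it when replacing a weighted $L_p$ norm by a maximum, which only involves datasets of positive weight. The condition cannot be dropped. If every prior gives $\mathcal D$ probability zero, then the mechanism that reports whether its input is $\mathcal D$ composes linearly with parameter 0, yet its output "yes" violates Equation (1) below for every $\beta$.

## 3 Related Work

***Composition in Pufferfish.*** Kifer and Machanavajjhala [8] introduced Pufferfish and noted that it need not compose. Song, Wang, and Chaudhuri [10] and Song and Chaudhuri [9] proved composition results for the Markov Quilt Mechanism. Bai et al. [1] generalized those sufficient conditions and proved the necessary condition studied here. We keep their starting point, which is to apply Definition 1 to products of likelihood vectors, and replace the rest of their argument. We do not revisit their sufficient conditions.

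***Geometric Means in Hypothesis Testing.*** Closely related inequalities appeared earlier in information theory. Bunth and Vrana [3] obtain divergences from weighted geometric means through the theory of preordered semirings. Frenkel, Mosonyi, Vrana, and Weiner [5, Section III] show, for compact families of functions, that bounds on tensor powers by mixtures are equivalent to a single bound by a weighted geometric mean. Theorems 1 and 2 below can be deduced from their result, which then carries the whole difficulty. We do not use it. Our step-by-step comparison is with the proof in [1]; we have not made one with the proof of the more general result in [5].

***Minimization in Place of Duality.*** Extracting dual weights from a minimization is a classical idea. Borwein and Lewis [2, Section 2.2] prove Gordan's theorem from approximate critical points of a log-sum-exp function. Kempf and Ness [7] study shortest vectors in group orbits. For diagonal actions, taking a shortest vector in an orbit closure corresponds to Farkas' lemma, as Garg and Oliveira explain [6, Section 3.2.3]. Our proof adapts this idea. What we add is the observation that composition directly provides a suitable set to minimize over, so no system of linear inequalities has to be derived first.

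## 4 Necessary Conditions and Post-processing

We first prove the NfC theorem and then consider whether its conclusion can be narrowed to DP-style constraints.

### 4.1 Necessary Condition for Composition

**Theorem 1 (NfC [1, Theorem 4]).** *Let $\mathcal U$ be finite and $0\le\epsilon<\infty$. Suppose that $\mathcal M_1,\dots,\mathcal M_m$ have finite ranges and compose linearly with parameter $\epsilon$. Fix $(s_1,s_2)\in S$ and a supported dataset $\mathcal D$ in which $s_1$ is true. Let $\mathcal D_1,\dots,\mathcal D_n$ be the datasets in which $s_2$ is true. Then there is a convex combination vector $\beta$ such that*

$$\log\Pr[\mathcal M(\mathcal D)=\omega]\;\le\;\epsilon+\sum_{\ell=1}^n\beta_\ell\log\Pr[\mathcal M(\mathcal D_\ell)=\omega]\tag{1}$$

*for every $\mathcal M\in\{\mathcal M_1,\dots,\mathcal M_m\}$ and every output $\omega$.*

**Proof.** Take $\theta\in\Theta$ under which $\mathcal D$ and $s_2$ have positive probability, and set $p=\Pr[\mathit{Data}=\mathcal D\mid s_1,\theta]\in(0,1]$. Equation (1) is trivial when $\Pr[\mathcal M(\mathcal D)=\omega]=0$. To every other pair $(\mathcal M,\omega)$, attach the *ratio vector* $r\in[0,\infty)^n$ given by

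$$r_\ell=e^\epsilon\,\frac{\Pr[\mathcal M(\mathcal D_\ell)=\omega]}{\Pr[\mathcal M(\mathcal D)=\omega]}.$$

We must find $\beta$ with $\sum_\ell\beta_\ell\log r_\ell\ge0$ for all ratio vectors $r$.

*Step 1: Every product of ratio vectors has a coordinate at least $p$.* Let $x$ be a product of $t$ ratio vectors, with repetition allowed. Run the $t$ corresponding mechanisms, and let $L(\mathcal D')$ be the probability of obtaining the $t$ corresponding outputs on input $\mathcal D'$. By independence, $x_\ell=e^{t\epsilon}L(\mathcal D_\ell)/L(\mathcal D)$. Linear composition gives the middle inequality in

$$p\,L(\mathcal D)\le\mathbb E[L(\mathit{Data})\mid s_1,\theta]\le e^{t\epsilon}\,\mathbb E[L(\mathit{Data})\mid s_2,\theta]\le e^{t\epsilon}\max_\ell L(\mathcal D_\ell).$$

Dividing by $L(\mathcal D)$ shows that $\max_\ell x_\ell\ge p$.

*Step 2: Choose the weights.* Let $V$ be the set of finite products of vectors $r^{1/k}$, where $r$ ranges over ratio vectors and $k$ over positive integers. For each $v\in V$, some power $v^N$ with $N\ge1$ is a product of ratio vectors, so $\max_\ell v_\ell\ge p^{1/N}\ge p$. Hence the closure $\overline V\subseteq[0,\infty)^n$ does not contain $0$. The coordinate sum has compact sublevel sets in $\overline V$, so it attains its minimum at some $w\in\overline V$. Set

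$$\beta=\frac{w}{w_1+\dots+w_n}.$$

*Step 3: Check the constraints.* Fix a ratio vector $r$ and an integer $k\ge1$. Multiplication by $r^{1/k}$ is continuous and maps $V$ into itself, so $w\,r^{1/k}\in\overline V$. Minimality gives $\sum_\ell w_\ell r_\ell^{1/k}\ge\sum_\ell w_\ell$, or equivalently

$$\sum_{\ell=1}^n\beta_\ell\,k\bigl(r_\ell^{1/k}-1\bigr)\ge0.$$

As $k\to\infty$, we have $k(z^{1/k}-1)\to\log z$ for every $z\ge0$, including $z=0$. Therefore $\sum_\ell\beta_\ell\log r_\ell\ge0$. ∎

***Comparison with the Original Proof.*** After writing down the composition inequality, the proof in [1] takes a limit of weighted $L_p$ norms, passes from rational to real output frequencies, encodes the result as linear programs, computes their duals, and invokes strong duality. Steps 2 and 3 replace all five stages, as well as the proof of the duality theorem, with one minimization and one scalar limit.

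Zero likelihoods also need no separate argument. They make the coefficients of the linear programs in [1] infinite or undefined. Here, Step 3 itself forces $\beta_\ell=0$ whenever some ratio vector has $r_\ell=0$.

### 4.2 Post-processing Invariance

Exponentiating Equation (1) gives

$$\Pr[\mathcal M(\mathcal D)=\omega]\le e^\epsilon\prod_{\ell=1}^n\Pr[\mathcal M(\mathcal D_\ell)=\omega]^{\beta_\ell}.\tag{2}$$

This is a DP-style inequality when $\beta$ has a single nonzero entry. Theorem 5 of [1] asserts that a non-redundant set of NfC constraints is post-processing invariant only if all of them are DP-style. That assertion is incorrect, as the next proposition shows. For positive probabilities, the proposition is a case of a data-processing inequality of Bunth and Vrana [3, Proposition 3.8].

**Proposition 1 (NfC under Post-processing).** *Fix a convex combination vector $\beta$. If $\mathcal M$ has finite range and satisfies Equation (2) for all outputs, then so does $f\circ\mathcal M$ for every randomized algorithm $f$.*

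**Proof.** Fix an output $y$ of $f$ and let $q_\omega=\Pr[f(\omega)=y]$. By Equation (2) and then Hölder's inequality,

$$\begin{aligned}
\sum_\omega q_\omega\Pr[\mathcal M(\mathcal D)=\omega]
&\le e^\epsilon\sum_\omega\prod_\ell\bigl(q_\omega\Pr[\mathcal M(\mathcal D_\ell)=\omega]\bigr)^{\beta_\ell}\\
&\le e^\epsilon\prod_\ell\Bigl(\sum_\omega q_\omega\Pr[\mathcal M(\mathcal D_\ell)=\omega]\Bigr)^{\beta_\ell}.
\end{aligned}$$

This is Equation (2) for $f\circ\mathcal M$ at $y$. ∎

In particular, a single constraint with $\beta=(1/2,1/2)$ is both non-redundant and invariant. The error in [1] lies in Step 3 of the proof of its Theorem 5. There the arithmetic–geometric mean inequality is applied to terms with negative coefficients $-\beta_\ell$, which reverses its direction. The NfC theorem is unaffected.

Weights spread over several datasets are sometimes unavoidable.

**Example 4.1.** Let $\mathcal U=\{\mathcal D,\mathcal D_1,\mathcal D_2\}$, and let $\Theta$ contain only the uniform prior. Let $s_1$ be true only in $\mathcal D$, let $s_2=\neg s_1$, and protect both orders of this pair. The mechanism outputs a bit that equals 1 with probability $1/2$, $9/10$, and $1/10$ on the three datasets, respectively.

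Any sequence of $t$ outputs has probability $2^{-t}$ given $s_1$. Given $s_2$, its probability is the average of two numbers whose geometric mean is $(3/10)^t$, so it lies between $4^{-t}$ and $1$. The mechanism therefore composes linearly with $\epsilon=\log2$. Equation (2) holds with $\beta=(1/2,1/2)$, since $1/2\le2\cdot(3/10)$. It fails for both DP-style choices of $\beta$, since $1/2>2\cdot(1/10)$.

## 5 Composition for General Mechanisms

The proof of Theorem 1 never uses that there are finitely many ratio vectors. It therefore extends to any family of mechanisms. It also tolerates a one-time additive privacy cost, and with that allowance the condition becomes sufficient.

Fix a secret pair $(s_1,s_2)$ and a prior $\theta$ under which both secrets have positive probability. Let $\mathcal U_i\subseteq\mathcal U$ be the support of $\theta$ conditioned on $s_i$, and write $\mathcal U_2=\{\mathcal D_1,\dots,\mathcal D_n\}$.

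**Theorem 2 (Composition up to a One-time Cost).** *Consider any family of mechanisms with measurable output spaces, each with its own parameter $\epsilon_{\mathcal M}\in[0,\infty)$. The following are equivalent.*

*(a) There is a constant $c\in[0,\infty)$ such that, for every finite sequence $\mathcal M_1,\dots,\mathcal M_t$ of independent runs from the family and all events $E_1,\dots,E_t$,*

$$\Pr[\forall i:\mathcal M_i(\mathit{Data})\in E_i\mid s_1,\theta]\le e^{c+\sum_i\epsilon_{\mathcal M_i}}\Pr[\forall i:\mathcal M_i(\mathit{Data})\in E_i\mid s_2,\theta].$$

*(b) For each $\mathcal D\in\mathcal U_1$ there is a convex combination vector $\beta$ such that, for every $\mathcal M$ in the family and every event $E$,*

$$\Pr[\mathcal M(\mathcal D)\in E]\le e^{\epsilon_{\mathcal M}}\prod_{\ell=1}^n\Pr[\mathcal M(\mathcal D_\ell)\in E]^{\beta_\ell}.$$

**Proof.** Assume (a) and fix $\mathcal D\in\mathcal U_1$. For each pair $(\mathcal M,E)$ with $\Pr[\mathcal M(\mathcal D)\in E]>0$, define a ratio vector by

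$$r_\ell=e^{\epsilon_{\mathcal M}}\,\frac{\Pr[\mathcal M(\mathcal D_\ell)\in E]}{\Pr[\mathcal M(\mathcal D)\in E]}.$$

Step 1 holds with $p=e^{-c}\Pr[\mathit{Data}=\mathcal D\mid s_1,\theta]$ and with $\sum_i\epsilon_{\mathcal M_i}$ in place of $t\epsilon$. Steps 2 and 3 apply unchanged and give (b).

Assume (b). Put $L(\mathcal D')=\prod_i\Pr[\mathcal M_i(\mathcal D')\in E_i]$, $\sigma=\sum_i\epsilon_{\mathcal M_i}$, and $\mu=\min_\ell\Pr[\mathit{Data}=\mathcal D_\ell\mid s_2,\theta]>0$. For each $\mathcal D\in\mathcal U_1$, multiplying the $t$ constraints gives

$$L(\mathcal D)\le e^\sigma\prod_\ell L(\mathcal D_\ell)^{\beta_\ell}\le e^\sigma\max_\ell L(\mathcal D_\ell)\le\frac{e^\sigma}{\mu}\,\mathbb E[L(\mathit{Data})\mid s_2,\theta].$$

Averaging over $\mathcal D$ conditioned on $s_1$ proves (a) with $c=\log(1/\mu)$. ∎

## 6 Conclusions and Future Work

The NfC constraints are first-order conditions at a smallest vector in the closure of the products of roots of likelihood ratios. This gives an elementary proof of the theorem of Bai et al. and removes the finiteness assumptions on mechanisms and outputs. The proof still needs finitely many datasets, both to attain the minimum and to pass the limit through the sum. A natural next question is whether an equally direct argument works for infinite data domains or for Rényi variants of Pufferfish.
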